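\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\bT{\mathbf{T}}
\newcommand\br{\mathbf{r}}
\newcommand\bn{\mathbf{n}}
\newcommand\cK{\mathcal{K}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{From Energy to $L^2$ and Stronger Regularizations: Sharp Bounds for Dirichlet-Neumann and Neumann-Neumann Methods in Unconstrained Elliptic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how the regularization affects the Dirichlet-Neumann (DN) and Neumann-Neumann (NN) methods for the unconstrained, distributed control of a symmetric elliptic equation. The control is penalized in the $H^{m-2}$ norm induced by the elliptic operator, so that $m=1$ gives the energy regularization and $m=2$ the $L^2$ regularization. We assume that for $m=1$ the preconditioned spectrum lies in $[a,b]\subset(0,\infty)$ for all values of the regularization parameter, and we derive a spectral region for every $m$. For $m=2$ it is a disc, and for relaxation parameters in $(0,1/b]$ the parameter-uniform convergence factor lies between the energy factor and its square root. For $m\ge3$, both methods can diverge for all positive relaxation parameters. With GMRES, the worst-case convergence factor for given $b/a$ is related to the conjugate gradient factor by the modular equation of degree $m$. This amounts to order $(b/a)^{m/2}$ iterations per digit. The upper bounds need no separation of variables and also apply to BDDC. Up to the normalization of the preconditioner, they are sharp for DN and NN when all conductivities, including anisotropic ones, are allowed.
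\end{abstract}

\section{Introduction}\label{sec:1}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, and let a state $y$ be linked to a control $u$ by
\begin{equation}\label{eq:state}
Ay:=-\operatorname{div}(\kappa\nabla y)=u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega.
\end{equation}
The conductivity $\kappa$ is a real scalar or symmetric matrix function, bounded and uniformly positive definite, and $A$ is regarded as a self-adjoint operator in $L^2(\Omega)$. Given a target $\hat y\in L^2(\Omega)$, a parameter $\nu>0$ and an integer $m\ge1$, we minimize
\begin{equation}\label{eq:J}
J(y,u)=\frac12\|y-\hat y\|_{L^2(\Omega)}^2+\frac\nu2\|A^{(m-2)/2}u\|_{L^2(\Omega)}^2,
\end{equation}
with~\eqref{eq:state} as the only constraint. The choice $m=1$ is the energy, or $H^{-1}$, regularization of~\cite{NS}, the choice $m=2$ is the classical $L^2$ regularization, and $m=3$ penalizes the control in $H_0^1(\Omega)$.

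Gander and Lu~\cite{GL} computed the convergence factors of the Dirichlet-Neumann (DN)~\cite{BW} and Neumann-Neumann (NN)~\cite{BGLV} methods for $m=1$ and $\kappa=1$, on an interval and on a square. They compared them with the factors found for $m=2$ in~\cite{GKM}. That comparison rests on explicit solutions, and it raises the question of what the behavior of a domain decomposition (DD) method under one regularization implies about another. So far the two cases have been studied separately. For $m=1$, a balancing domain decomposition by constraints (BDDC) preconditioner is used in~\cite{LSY}. For $m=2$, NN preconditioners were introduced in~\cite{HN}. GMRES bounds for BDDC that are robust in $\nu$ for sufficiently small subdomains are proved in~\cite{LZ}, for discontinuous Galerkin discretizations with advection, and BDDC is extended to constrained problems in~\cite{AKR}. The closest general comparison that we know is~\cite{GKT}, where the maximum principle bounds the rate of the overlapping Schwarz method for the control problem by its rate for the state equation.

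We answer the question under one assumption: for $m=1$, the spectrum of the preconditioned interface operator lies in $[a,b]$ for all $\nu>0$. Section~\ref{sec:2} defines the methods for all $m$, with all components of the optimality system treated alike. In Section~\ref{sec:3}, we find a region that contains the spectrum for each $m$ and controls the norms of all polynomials in the operator. For the $L^2$ regularization it is the disc
\[
|z-b|\le\sqrt{b(b-a)}.
\]
With $\chi:=b/a$, we deduce that GMRES converges with the factor $q_m$ defined by
\begin{equation}\label{eq:modular}
q_1=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad \mu(q_m)=\frac{\mu(q_1)}{m},\qquad \mu(r):=\frac\pi2\,\frac{\cK(\sqrt{1-r^2})}{\cK(r)},
\end{equation}
where $\cK$ is the complete elliptic integral of the first kind. For fixed $m$, the number $1-q_m$ is of order $\chi^{-m/2}$. In Section~\ref{sec:4}, we derive the assumption from the usual estimates for the Poisson problem, for two Lipschitz subdomains and for BDDC with many subdomains. Section~\ref{sec:5} shows that the region and the factor $q_m$ are the best possible in terms of $\chi$, using layered conductivities in one dimension and anisotropic ones in two. It also shows that $m=2$ is the largest order for which the assumption guarantees that some relaxation parameter gives convergence.

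\section{Regularization: \texorpdfstring{$H^{-1}$, $L^2$}{H-1, L2} and beyond}\label{sec:2}

Substituting $u=Ay$ into~\eqref{eq:J} gives the optimality condition $\nu A^my+y=\hat y$. Put $t:=\nu^{-1/m}$ and $w_l:=t^{1-l}A^{l-1}y\in H_0^1(\Omega)$ for $l=1,\dots,m$. The condition becomes
\begin{equation}\label{eq:system}
Aw_l-tw_{l+1}=0\quad(1\le l<m),\qquad Aw_m+tw_1=t\hat y.
\end{equation}
For $m=2$ this is the usual system for the state and the scaled adjoint state. We write it as $Aw+tPw=(0,\dots,0,t\hat y)^{\mathsf T}$. The matrix $P$ is orthogonal, and its eigenvalues are the roots of $(-\lambda)^m=-1$. A constant unitary change of the components therefore decouples~\eqref{eq:system} into equations for the operators $A+s_l$, with
\begin{equation}\label{eq:shifts}
s_l=t\,e^{i\pi(2l-1-m)/m}\quad(1\le l\le m),\qquad \max_l|\arg s_l|=\phi_m:=\pi-\frac\pi m.
\end{equation}
For $m=2$ such a complex factorization is well known, see~\cite{CFMS}. All the shifts belong to the slit plane $\Sigma:=\C\setminus(-\infty,0]$, on which we always use principal powers and logarithms.

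We first describe the methods for $A+s$ with $s\in\Sigma$. Split $\Omega$ into non-overlapping Lipschitz subdomains $\Omega_j$ with interface $\Gamma$. Let $X$ be the complex Hilbert space of traces on $\Gamma$ of $H_0^1(\Omega)$, or of a conforming finite element subspace. We denote its inner product by $\langle\cdot,\cdot\rangle$ and use it to identify fluxes with elements of $X$. By an \emph{interface resolvent} we mean a function
\begin{equation}\label{eq:resolvent}
F(s)=\gamma(K+sM)^{-1}\gamma^*,\qquad s\in\Sigma,
\end{equation}
where $K,M\ge0$ are bounded self-adjoint operators on a Hilbert space $V$, the sum $K+M$ is invertible, and $\gamma:V\to X$ is bounded and onto. Taking products of the spaces $V$ shows that positive linear combinations of interface resolvents are again interface resolvents.

In our examples, $K$ and $M$ are the stiffness and mass operators. The space $V=H_0^1(\Omega)$, or its finite element subspace, with the trace map $\gamma$, gives an interface resolvent $G(s)$. Its inverse is the Schur complement of $A+s$. For two subdomains, we assume as usual that the functions on $\Omega_j$ that vanish on $\partial\Omega$ have the trace space $X$. They define the Neumann-to-Dirichlet map $G_j(s)$, and $G^{-1}=G_1^{-1}+G_2^{-1}$.

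With a relaxation parameter $\theta>0$, the DN method replaces the interface error $e$ by $(1-\theta)e-\theta G_2G_1^{-1}e$. The NN method replaces it by $e-\theta(G_1+G_2)G^{-1}e$. Both have the form
\begin{equation}\label{eq:iteration}
e^n=\big(I-\theta T(s)\big)e^{n-1},\qquad T(s):=B(s)G(s)^{-1},
\end{equation}
where, with $R:=G_2G_1^{-1}$,
\begin{equation}\label{eq:DNNN}
\text{DN: }B=G_2,\ \ T=I+R;\qquad \text{NN: }B=G_1+G_2,\ \ T=2I+R+R^{-1}.
\end{equation}
The BDDC preconditioner~\cite{MD} is also an interface resolvent $B$, provided that its weights and primal constraints do not depend on $s$. In that case $V$ consists of the subdomainwise finite element functions that satisfy the primal constraints, and $\gamma$ is the weighted average of their traces.

We apply these methods to~\eqref{eq:system} with the same transmission conditions, weights and relaxation parameter for all components. They then commute with the change of components. Hence the preconditioned operator $\bT_{m,\nu}$ on $X^m$ is unitarily equivalent to $\operatorname{diag}(T(s_1),\dots,T(s_m))$, for any Hilbert norm that is used in all components. In particular, $\bT_{1,\nu}=T(\nu^{-1})$.

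For $t>0$, the operator $T(t)$ is self-adjoint and positive in the energy inner product $(x,x')_t:=\langle G(t)^{-1}x,x'\rangle$. The squared norm $\|x\|_t^2$ is the least value of $\int_\Omega\kappa\nabla v\cdot\nabla\bar v+t|v|^2$ among the extensions $v$ of $x$. Our assumption on the energy regularization thus reads, with $0<a<b$,
\begin{equation}\label{eq:H}
aG(t)\le B(t)\le bG(t)\qquad\text{for all }t>0.\tag{H}
\end{equation}
We will also use the norm
\begin{equation}\label{eq:star}
\|x\|_{t,*}^2:=\big(T(t)^{-1/2}x,x\big)_t,\qquad b^{-1/4}\|x\|_t\le\|x\|_{t,*}\le a^{-1/4}\|x\|_t.
\end{equation}

\begin{remark}
In the examples of~\cite{GL}, the operators $G_1$ and $G_2$ are numbers or Fourier multipliers. In general they do not commute, and $T(s)$ need not be normal for complex $s$. Locating the spectrum is then not enough to bound GMRES.
\end{remark}

\section{Convergence analysis for all regularizations}\label{sec:3}

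In this section, $G$ and $B$ can be any two interface resolvents that satisfy~\eqref{eq:H}. We write $\Re Z=(Z+Z^*)/2$ for an operator $Z$, and we begin by comparing a complex shift with its modulus.

\begin{lemma}\label{lem:sector}
Let $F$ be an interface resolvent and let $s=te^{i\psi}$ with $t>0$ and $|\psi|<\pi$. Put $\omega=e^{i\psi/2}$ and $c=\cos(\psi/2)$. Then $Z:=\omega F(t)^{-1/2}F(s)F(t)^{-1/2}$ is invertible, and
\[
\Re Z^{\pm1}\ge cI,\qquad \|Z^{\pm1}\|\le c^{-1}.
\]
\end{lemma}

\begin{proof}
Since $\gamma$ is onto, $F(t)$ is positive and invertible. Put $N=K+tM$ and $Y=N^{-1/2}(tM-K)N^{-1/2}$, so that $-I\le Y\le I$ and
\[
\bar\omega(K+sM)=N^{1/2}W^{-1}N^{1/2},\qquad W:=\big(cI+i\sin(\psi/2)Y\big)^{-1}.
\]
We have $\Re W=cW^*W$ and $I\le W^*W\le c^{-2}I$. Moreover $Z=L^*WL$, where $L=N^{-1/2}\gamma^*F(t)^{-1/2}$ is an isometry. It follows that $\|Z\|\le c^{-1}$ and $\Re Z\ge cI$, and hence that $Z$ is invertible with $\|Z^{-1}\|\le c^{-1}$. Finally, $LL^*\le I$ gives $\Re Z=cL^*W^*WL\ge cZ^*Z$, which is equivalent to $\Re Z^{-1}\ge cI$.
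\end{proof}

The spectral regions are defined by a Jacobi elliptic function. With $k=\sqrt{1-a/b}$ and $\cK'=\cK(\sqrt{1-k^2})$, let
\[
E(\zeta):=b\operatorname{dn}^2(\cK'\zeta/\pi,k),\qquad \ell:=2\pi\cK(k)/\cK'.
\]
We need the following classical facts~\cite{Ak}. The function $E$ is even and elliptic of order two, with periods $\ell$ and $2\pi i$. It maps $\R$ onto $[a,b]$ and the lines $\R\pm i\pi$ onto $[-\infty,0]$. It maps the cylinder $\{0<\Im\zeta<\pi\}/\ell\mathbb Z$ conformally onto $\Sigma\setminus[a,b]$. Therefore
\[
U(E(\zeta)):=|\Im\zeta|\qquad(|\Im\zeta|\le\pi)
\]
defines the unique continuous function on the Riemann sphere that equals $0$ on $[a,b]$, equals $\pi$ on $[-\infty,0]$, and is harmonic elsewhere. It is subharmonic in $\Sigma$. We set
\begin{equation}\label{eq:D}
D_\phi:=\{z:U(z)\le\phi\},\qquad 0\le\phi<\pi.
\end{equation}
These are compact subsets of $\Sigma$. We have $D_0=[a,b]$, and for $\phi>0$ the set $D_\phi$ is bounded by the analytic Jordan curve $E(\R+i\phi)$.

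The inversion in the circle $|z-b|^2=b(b-a)$ exchanges $[a,b]$ and $[-\infty,0]$, and so it transforms $U$ into $\pi-U$. Thus $U=\pi/2$ on this circle, and
\begin{equation}\label{eq:disc}
D_{\pi/2}=\big\{z:|z-b|\le\sqrt{b(b-a)}\big\}.
\end{equation}

Let $\mathcal P$ be the set of pairs $(f_1,f_2)$ of holomorphic functions on the strip $|\Im\zeta|<\pi$ that have positive real parts, are real on $\R$, and satisfy $af_1\le f_2\le bf_1$ on $\R$. This set is a convex cone, and it contains $(E^{-1/2},E^{1/2})$. The first part of the next lemma is an instance of the two-constants theorem. The second part turns it into a \emph{linear} inequality, which can then be applied to operators.

\begin{lemma}\label{lem:scalar}
Let $(f_1,f_2)\in\mathcal P$ and $|\Im\zeta_0|\le\phi<\pi$. Then $f_2(\zeta_0)/f_1(\zeta_0)\in D_\phi$. If $\phi>0$, $z\in\partial D_\phi$, and $\bn(z)$ is the outward unit normal at $z$, then also
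\begin{equation}\label{eq:linear}
\Re\Big[\overline{\bn(z)}\,z^{1/2}\big(zf_1(\zeta_0)-f_2(\zeta_0)\big)\Big]\ge0.
\end{equation}
\end{lemma}

\begin{proof}
The quotient $f=f_2/f_1$ takes its values in $\Sigma$, and $f(\R)\subset[a,b]$. The function $U(f(\zeta))-\Im\zeta$ is bounded and subharmonic for $0<\Im\zeta<\pi$, and its upper limit is at most zero at each finite boundary point. It is therefore nonpositive. The lower half of the strip is treated in the same way, which proves the first claim.

For the second, write $z=E(\zeta_1)$ with $\Im\zeta_1=\phi$. There are $\beta\in[-1,1]$ and $\beta_0\in\R$ such that $\Lambda(\zeta)=\beta\zeta+\beta_0$ maps $\zeta_1$ to $\zeta_0$. For $\varepsilon>0$, the pair
\[
\big(E^{-1/2}+\varepsilon f_1\circ\Lambda,\ E^{1/2}+\varepsilon f_2\circ\Lambda\big)
\]
belongs to $\mathcal P$. By the first claim, its quotient at $\zeta_1$ lies in $D_\phi$. This quotient equals
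\[
z+\varepsilon z^{1/2}\big(f_2(\zeta_0)-zf_1(\zeta_0)\big)+O(\varepsilon^2).
\]
The coefficient of $\varepsilon$ cannot have a positive component along $\bn(z)$, and this is~\eqref{eq:linear}.
\end{proof}

We can now pass from real to complex shifts. The norm estimate below adapts the argument of Crouzeix and Palencia~\cite{CP} for the numerical range, see also~\cite{RS}. In that argument, positivity comes from a convex set containing the numerical range. Here $D_\phi$ is not required to be convex or to contain the numerical range of $T(s)$, and positivity comes from~\eqref{eq:linear}.

\begin{theorem}\label{thm:transfer}
Assume~\eqref{eq:H}, and let $s=te^{i\psi}$ with $t>0$ and $|\psi|<\pi$. Then the spectrum of $T(s)$ is contained in $D_{|\psi|}$, and every polynomial $p$ satisfies
\begin{equation}\label{eq:spectralset}
\|p(T(s))\|_{t,*}\le\frac{3}{\cos^2(\psi/2)}\,\max_{D_{|\psi|}}|p|.
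\end{equation}
In particular, for all $m\ge1$ and $\nu>0$, the spectrum of $\bT_{m,\nu}$ lies in $D_{\phi_m}$, and $\|p(\bT_{m,\nu})\|_{t,*}\le3m^2\max_{D_{\phi_m}}|p|$ with $t=\nu^{-1/m}$.
\end{theorem}

\begin{proof}
We use $\omega$ and $c$ as in Lemma~\ref{lem:sector}. We write $G,B,T$ for the values at $s$, and $\|\cdot\|_*$ for $\|\cdot\|_{t,*}$.

\emph{Step 1: the spectrum.} For $x\ne0$, Lemma~\ref{lem:sector} and~\eqref{eq:H} show that
\begin{equation}\label{eq:pair}
f_1(\zeta)=e^{\zeta/2}\langle G(e^\zeta)x,x\rangle,\qquad f_2(\zeta)=e^{\zeta/2}\langle B(e^\zeta)x,x\rangle
\end{equation}
form a pair in $\mathcal P$. By Lemma~\ref{lem:scalar} with $\zeta_0=\log s$, we have $\langle Bx,x\rangle/\langle Gx,x\rangle\in D_{|\psi|}$. Hence
\[
|\langle(zG-B)x,x\rangle|\ge c\,\operatorname{dist}(z,D_{|\psi|})\,\langle G(t)x,x\rangle.
\]
For $z\notin D_{|\psi|}$, the operator $zG-B=(zI-T)G$ and its adjoint are thus bounded below, and $zI-T$ is invertible.

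\emph{Step 2: an auxiliary form.} Since the spectrum of $T$ lies in $\Sigma$, we can define
\[
Q:=\bar\omega\,G^{-1}T^{-1/2}=\frac1\pi\int_0^\infty\bar\omega\,(\tau G+B)^{-1}\tau^{-1/2}\dd\tau.
\]
The same formula at the shift $t$, without the factor $\bar\omega$, represents the quadratic form $\|\cdot\|_*^2$. We apply the bounds on $Z^{-1}$ in Lemma~\ref{lem:sector} to each interface resolvent $\tau G(\cdot)+B(\cdot)$ and integrate, using the Cauchy-Schwarz inequality for the upper bound. This gives
\begin{equation}\label{eq:Q}
\Re\langle Qx,x\rangle\ge c\|x\|_*^2,\qquad |\langle Qx,x'\rangle|\le c^{-1}\|x\|_*\|x'\|_*.
\end{equation}

\emph{Step 3: a weighted Cauchy transform.} Fix $\phi\in(|\psi|,\pi)$ and put $D=D_\phi$, so that the spectrum of $T$ lies in the interior of $D$. For a smooth function $g$ on $\partial D$ and an interior point $\lambda$, let
\[
(\mathcal Cg)(\lambda):=\int_{\partial D}g(z)\,\varkappa(\lambda,z)\,|\mathrm dz|,\qquad \varkappa(\lambda,z):=\frac{\bn(z)\,\lambda^{1/2}}{2\pi z^{1/2}(z-\lambda)}.
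\]
As $\bn(z)|\mathrm dz|=\mathrm dz/i$, Cauchy's formula gives $\mathcal Cp=p$ for polynomials $p$. By the Plemelj formula, $\mathcal Cg$ extends continuously to $\partial D$, with the boundary values $\frac12g(\lambda)+\mathrm{p.v.}\!\int g\varkappa\,|\mathrm dz|$. In particular, $\mathrm{p.v.}\!\int p\varkappa\,|\mathrm dz|=\frac12p(\lambda)$. Conjugating this identity, we find that $\tilde p:=\mathcal C\bar p$ satisfies
\[
\tilde p(\lambda)=\int_{\partial D}\overline{p(z)}\;2\Re\varkappa(\lambda,z)\,|\mathrm dz|,\qquad \int_{\partial D}2\Re\varkappa(\lambda,z)\,|\mathrm dz|=1\qquad(\lambda\in\partial D).
\]
Now apply~\eqref{eq:linear} to the pair $(E^{-1/2},E^{1/2})$, at a point $\zeta_0\in\R+i\phi$ with $E(\zeta_0)=\lambda$. It says that $\Re(1/\varkappa)\ge0$, so $\Re\varkappa\ge0$ for $z\ne\lambda$. The maximum principle then yields
\begin{equation}\label{eq:contract}
\max_D|\tilde p|\le\max_D|p|.
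\end{equation}

\emph{Step 4: the norm estimate.} By~\eqref{eq:linear} for the pairs~\eqref{eq:pair}, the operator $\overline{\bn(z)}z^{1/2}\omega(zG-B)$ has a nonnegative real part for $z\in\partial D$. The same is true of its inverse, and thus of
\[
\Phi(z):=\frac{\bar\omega\,\bn(z)}{2\pi z^{1/2}}\,G^{-1}(zI-T)^{-1}.
\]
The holomorphic functional calculus gives $\int_{\partial D}g\Phi\,|\mathrm dz|=Q\,(\mathcal Cg)(T)$. Let $\max_D|p|\le1$. Then
\[
S:=\int_{\partial D}p\,(\Phi+\Phi^*)\,|\mathrm dz|=Q\,p(T)+\big(Q\,\tilde p(T)\big)^*.
\]
The operators $\Phi+\Phi^*$ are nonnegative and integrate to $Q+Q^*$. The Cauchy-Schwarz inequality and~\eqref{eq:Q} therefore imply $|\langle Sx,x'\rangle|\le2c^{-1}\|x\|_*\|x'\|_*$.

Let $N$ be the supremum of $\|g(T)\|_*$ over all $g$ that are continuous on $D$, holomorphic inside and bounded by one. It is finite by Cauchy's formula. By Mergelyan's theorem, it is also the supremum over the polynomials bounded by one on $D$. For $\|x\|_*=1$ and $x'=p(T)x$, we have
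\[
\langle Qx',x'\rangle=\langle Sx,x'\rangle-\langle x,Q\,(\tilde pp)(T)x\rangle.
\]
With~\eqref{eq:Q} and~\eqref{eq:contract}, this gives $c\|x'\|_*^2\le2c^{-1}N+c^{-1}N$. Taking the supremum over $x$ and $p$, we obtain $cN^2\le3N/c$, that is, $N\le3c^{-2}$. Letting $\phi$ decrease to $|\psi|$ proves~\eqref{eq:spectralset}. The statement on $\bT_{m,\nu}$ follows from~\eqref{eq:shifts} and $\cos(\phi_m/2)=\sin(\pi/(2m))\ge1/m$.
\end{proof}

Our first application concerns the stationary iteration. Let $\rho_m(\theta)$ be the supremum over $\nu>0$ of the spectral radius of $I-\theta\bT_{m,\nu}$.

\begin{theorem}\label{thm:stationary}
Assume~\eqref{eq:H}. For every $\theta>0$,
\begin{equation}\label{eq:rho}
\rho_1(\theta)\le\rho_2(\theta)\le\rho_3(\theta)\le\cdots,\qquad \rho_m(\theta)\le\max_{z\in D_{\phi_m}}|1-\theta z|.
\end{equation}
For the $L^2$ regularization, the last bound equals $|1-\theta b|+\theta\sqrt{b(b-a)}$. It is smaller than one exactly when $\theta<2/\big(b+\sqrt{b(b-a)}\big)$, and it takes its minimum $\sqrt{1-1/\chi}$ at $\theta=1/b$. Moreover,
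\begin{equation}\label{eq:sqrt}
\rho_1(\theta)\le\rho_2(\theta)\le\sqrt{\rho_1(\theta)}\qquad\text{for }0<\theta\le1/b.
\end{equation}
\end{theorem}

\begin{proof}
The upper bound in~\eqref{eq:rho} follows from Theorem~\ref{thm:transfer}, and its value for $m=2$ from~\eqref{eq:disc}.

The spectral radius of a holomorphic operator function is subharmonic~\cite{Ve}. That of $I-\theta T(s)$ is bounded on the sector $|\arg s|\le\phi_m$ by Theorem~\ref{thm:transfer}. Its supremum over this sector therefore equals its supremum over the boundary rays. The shifts~\eqref{eq:shifts} lie in the sector and cover these rays as $\nu$ varies. Hence $\rho_m(\theta)$ is the supremum over the whole sector, which increases with $m$.

For $\theta b\le1$, the concavity of the square root gives
\[
\rho_2(\theta)\le(1-\theta b)+\theta b\sqrt{1-a/b}\le\sqrt{1-\theta a}.
\]
Let $a$ increase to the infimum $a_*$ of the spectra of all $T(t)$, $t>0$. Since $\rho_1(\theta)=1-\theta a_*$, we obtain~\eqref{eq:sqrt}.
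\end{proof}

\begin{remark}
In terms of these uniform rates, the energy regularization is at least as fast as all the others, on every decomposition satisfying~\eqref{eq:H}. For $\theta\le1/b$, passing to the $L^2$ regularization at most doubles the number of iterations per digit.
\end{remark}

We turn to Krylov acceleration. Applied to the preconditioned interface equation, GMRES produces the residual $\br^n=p(\bT_{m,\nu})\br^0$ of least norm among all polynomials $p$ of degree at most $n$ with $p(0)=1$. We estimate it by conformal mapping, as is customary~\cite{DTT}. Recall that $\mu(r)$ in~\eqref{eq:modular} is the modulus of the unit disc slit along $[0,r]$, where the modulus of an annulus is the logarithm of the ratio of its radii. The function $\mu$ decreases from $\infty$ to $0$ on $(0,1)$, and it satisfies~\cite[Chapters 5 and 10]{AVV}
\begin{equation}\label{eq:mu}
\begin{gathered}
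\mu\Big(\frac{2\sqrt r}{1+r}\Big)=\frac{\mu(r)}2,\qquad \mu(r)\,\mu\Big(\frac{1-r}{1+r}\Big)=\frac{\pi^2}2,\\
4^{1-m}r^m\le\mu^{-1}\big(m\mu(r)\big)\le r^m.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:gmres}
Assume~\eqref{eq:H}, and let $q_m$ be given by~\eqref{eq:modular}. For all $m\ge1$, $\nu>0$ and $n\ge0$, GMRES in the energy norm with $t=\nu^{-1/m}$ satisfies
\begin{equation}\label{eq:gmres}
\|\br^n\|_t\le39\,m^2\chi^{1/4}\,q_m^{\,n}\,\|\br^0\|_t.
\end{equation}
For GMRES in the norm $\|\cdot\|_{t,*}$, the same estimate holds in that norm without the factor $\chi^{1/4}$. We have $q_2=\sqrt{1-1/\chi}$, and in general
\begin{equation}\label{eq:qm}
4^{1-m}\chi^{-m/2}\le\frac{1-q_m}{1+q_m}\le\chi^{-m/2}.
\end{equation}
\end{theorem}

\begin{proof}
Since $2\sqrt{q_1}/(1+q_1)=k$, the first identity in~\eqref{eq:mu} gives $\mu(q_1)=2\mu(k)$ and $q_2=k$. The second gives $\mu\big(\frac{1-q_m}{1+q_m}\big)=m\mu(\chi^{-1/2})$, and~\eqref{eq:qm} follows.

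Put $D=D_{\phi_m}$. Let $\Psi$ map the complement of $D$ in the Riemann sphere conformally onto the exterior of the unit disc, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. By symmetry, $\Psi$ is real on $(-\infty,0]$. Thus $1/\Psi$ maps the ring $\{\phi_m<U<\pi\}$ onto the unit disc slit from $0$ to the real point $1/\Psi(0)$. The function $E$ identifies the same ring with a cylinder of height $\pi/m$ and circumference $\ell$. Its modulus is therefore $2\pi^2/(m\ell)=2\mu(k)/m=\mu(q_1)/m$, and
\begin{equation}\label{eq:Psi}
|\Psi(0)|=1/q_m.
\end{equation}

By Theorem~\ref{thm:transfer} and~\eqref{eq:star}, it remains to find a real polynomial $p$ of degree at most $n$ with $p(0)=1$ and $\max_D|p|\le13q_m^n$. For $m=1$, the scaled Chebyshev polynomial does this. For $m\ge2$, we use the Faber polynomials $F_n$ of $D$, which are real. They satisfy $\max_D|F_n|\le\mathcal V/\pi$, where $\mathcal V$ is the total variation of the tangent angle of $\partial D$~\cite{KP}.

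The tangent angle $\vartheta(\xi)$ at the point $E(\xi+i\phi_m)$ satisfies
\[
e^{2i\vartheta(\xi)}=\frac{E'(\xi+i\phi_m)}{E'(\xi-i\phi_m)}.
\]
As $E'$ has order three, the right-hand side is an elliptic function of order at most six, and it is not constant because the curve is closed. It takes each value at most six times for $0\le\xi<\ell$. Hence $2\mathcal V\le12\pi$, and $\max_D|F_n|\le6$.

The function $F_n-\Psi^n$ is holomorphic outside $D$, including at infinity, so its modulus is at most $7$ there. By~\eqref{eq:Psi}, $|F_n(0)|\ge q_m^{-n}-7$. If $q_m^{-n}>13$, then $p=F_n/F_n(0)$ has the required bound. Otherwise $p=1$ has it.
\end{proof}

\begin{remark}
By~\eqref{eq:qm}, $q_m$ is the conjugate gradient factor for a condition number between $\chi^m$ and $16^{m-1}\chi^m$. For example, $\chi=4$ gives $q_1=1/3$, $q_2\approx0.866$ and $q_3\approx0.981$.
\end{remark}

\section{Application to general decompositions}\label{sec:4}

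We now deduce~\eqref{eq:H} from the standard estimate for the Poisson problem, by a boundary layer argument. Suppose that the subdomains have diameters comparable to $H$, have a uniform Lipschitz character after scaling, and have a bounded number of neighbors. We use either continuous piecewise linear elements on a shape-regular, quasi-uniform mesh of size $h\le H$ that resolves the subdomains, or, for two subdomains, the continuous spaces. In the latter case we put $h=0$. For a trace $\lambda$ on $\partial\Omega_j$ and $t\ge0$, let
\[
|\lambda|_{j,t}^2:=\min\Big\{\int_{\Omega_j}\kappa\nabla v\cdot\nabla\bar v+t|v|^2\ :\ v|_{\partial\Omega_j}=\lambda\Big\},
\]
where $v$ ranges over the chosen space. Then $\|x\|_t^2=\sum_j|x|_{j,t}^2$ for $x\in X$, and we use this formula for $t=0$ as well.

Let $\widetilde W$ be the space of tuples $w=(w_j)$ of subdomain traces that vanish on $\partial\Omega$ and satisfy the primal constraints, if there are any. Let $\mathcal E:\widetilde W\to X$ be the average with nonnegative weights that sum to one. For DN the weights are $(0,1)$. For NN they are $(\frac12,\frac12)$, which amounts to dividing $B$ in~\eqref{eq:DNNN} by four. For these two methods and for BDDC, \eqref{eq:resolvent} gives
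\begin{equation}\label{eq:sup}
\langle B(t)\xi,\xi\rangle=\sup_{0\ne w\in\widetilde W}\frac{|\langle\mathcal Ew,\xi\rangle|^2}{\sum_j|w_j|_{j,t}^2},\qquad
\langle G(t)\xi,\xi\rangle=\sup_{0\ne x\in X}\frac{|\langle x,\xi\rangle|^2}{\|x\|_t^2}.
\end{equation}

\begin{theorem}\label{thm:poisson}
In this setting, suppose that $\|\mathcal Ew\|_0^2\le b_0\sum_j|w_j|_{j,0}^2$ for all $w\in\widetilde W$, with $b_0\ge1$. Then~\eqref{eq:H} holds with $a=1$ and $b=Cb_0$, where $C$ depends only on the bounds for $\kappa$ and on the shape constants of the decomposition and the mesh.
\end{theorem}

\begin{proof}
Put $\delta=\max\{h,\min\{t^{-1/2},H\}\}$, and write $\|\cdot\|_\partial$ and $\|\cdot\|$ for the norms of $L^2(\partial\Omega_j)$ and $L^2(\Omega_j)$. We claim that
\begin{equation}\label{eq:layer}
C^{-1}|\lambda|_{j,t}^2\le|\lambda|_{j,0}^2+t\delta\|\lambda\|_\partial^2\le C|\lambda|_{j,t}^2.
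\end{equation}
Let $\Omega_{j,\delta}$ be the part of $\Omega_j$ within distance $2\delta$ of its boundary. Integration along transversal segments in Lipschitz charts gives the standard inequalities
\begin{equation}\label{eq:trace}
\begin{aligned}
\delta\|v\|_\partial^2&\le C\big(\|v\|^2+\delta^2\|\nabla v\|^2\big),\\
\|v\|_{L^2(\Omega_{j,\delta})}^2&\le C\big(\delta\|v\|_\partial^2+\delta^2\|\nabla v\|^2\big).
\end{aligned}
\end{equation}
For $\delta=H$, the second one holds on all of $\Omega_j$ by Friedrichs' inequality.

The right inequality in~\eqref{eq:layer} follows from the first line of~\eqref{eq:trace} if $t\delta^2\le1$. Otherwise $\delta=h$, and it follows from the inverse estimate $h\|v\|_\partial^2\le C\|v\|^2$.

For the left inequality, let $v$ be the minimizer that defines $|\lambda|_{j,0}$. If $t^{-1/2}\ge H$, we take $v$ itself as an extension and use Friedrichs' inequality. If $h\le t^{-1/2}<H$, we take $v\cdot\max\{0,1-\operatorname{dist}(\cdot,\partial\Omega_j)/\delta\}$, or its nodal interpolant when $h>0$. Its energy is at most $C\big(\|\nabla v\|^2+\delta^{-2}\|v\|_{L^2(\Omega_{j,\delta})}^2\big)$, and we conclude by~\eqref{eq:trace} and $\delta^{-1}=t\delta$. If $t^{-1/2}<h$, we extend $\lambda$ by zero interior nodal values. The energy is then at most $C(h^{-1}+th)\|\lambda\|_\partial^2\le2Ct\delta\|\lambda\|_\partial^2$. This proves~\eqref{eq:layer}.

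The map $\mathcal E$ is uniformly bounded in the norm $(\sum_j\|w_j\|_{L^2(\partial\Omega_j)}^2)^{1/2}$, because its pointwise or nodal values are convex combinations of those of the $w_j$. Together with~\eqref{eq:layer} and the hypothesis, this gives $\|\mathcal Ew\|_t^2\le Cb_0\sum_j|w_j|_{j,t}^2$. Now~\eqref{eq:sup} shows that $B(t)\le Cb_0G(t)$. Restricting the first supremum to tuples with matching traces shows that $B(t)\ge G(t)$.
\end{proof}

\begin{remark}
For two subdomains with a common trace space, each meeting $\partial\Omega$ in a set of positive surface measure, $b_0$ is finite and independent of $h$~\cite{TW}. With the $L^2$ regularization and $\theta=1/b$, both DN and NN then converge at a rate independent of $\nu$ and $h$.

For BDDC on a shape-regular coarse triangulation, with counting weights and vertex constraints, supplemented by edge averages in three dimensions, one has $b_0\le C(1+\log(H/h))^2$~\cite{MD,TW}. By Theorem~\ref{thm:gmres}, GMRES in the norm $\|\cdot\|_{t,*}$ reaches a relative tolerance $\varepsilon\le1/2$ within
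\[
C_m\big(1+\log(H/h)\big)^m\log(1/\varepsilon)
\]
iterations. This holds for all $\nu>0$ and any number of subdomains, with no smallness condition on $H$.
\end{remark}

\section{Sharpness of the bounds}\label{sec:5}

We return to the setting of~\cite{GL}, with $\Omega_1=(0,\alpha)$ and $\Omega_2=(\alpha,1)$. We call such a problem \emph{layered} if $\kappa$ is scalar and piecewise constant with finitely many pieces. Here $G_1$, $G_2$ and $R=G_2/G_1$ are numbers, and $R$ maps $\Sigma$ into $\Sigma$ by Lemma~\ref{lem:sector}. The next result shows that, up to approximation, positivity on the positive axis is the only further restriction on $R$. The layers are found by Richards' synthesis of transmission lines~\cite{Ri}, which is a form of the Schur algorithm. The additional point is that bounds on the whole positive axis are preserved.

\begin{theorem}\label{thm:realize}
Let $0<a<b$, and let $f:\Sigma\to\Sigma$ be holomorphic with $f((0,\infty))\subset[a,b]$. There is a sequence of layered problems whose ratios $R$ satisfy $R((0,\infty))\subset[a,b]$ and converge to $f$ locally uniformly in $\Sigma$.
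\end{theorem}

\begin{proof}
\emph{Step 1: construction of a rod.} Fix $\delta>0$. Let $Z(\tau)$ be a real rational function that has a positive real part for $\Re\tau>0$, is imaginary on the imaginary axis apart from poles, and vanishes at $0$. We construct a layered rod with a homogeneous Dirichlet condition at its far end, whose Neumann-to-Dirichlet value at the near end is
\begin{equation}\label{eq:rod}
s^{-1/2}Z\big(\tanh(\delta\sqrt s)\big).
\end{equation}
Consider a layer $0<x<\delta/\eta$ with $\kappa=\eta^{-2}$. The solutions of $-\kappa y''+sy=0$ are combinations of $e^{\pm\eta\sqrt s\,x}$. Therefore the values $Z$ and $Z^+$ of the quantity $\sqrt s\,y/(-\kappa y')$ at its near and far ends are related by
\begin{equation}\label{eq:richards}
\frac{\eta-Z}{\eta+Z}=w\,\frac{\eta-Z^+}{\eta+Z^+},\qquad w=e^{-2\delta\sqrt s}=\frac{1-\tau}{1+\tau},\quad\tau=\tanh(\delta\sqrt s).
\end{equation}
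This quantity is continuous across the layers.

Given the function $Z$, choose $\eta=Z(1)>0$. As a function of $w$, the left-hand side of~\eqref{eq:richards} is a real finite Blaschke product, equal to $0$ at $w=0$ and to $1$ at $w=1$. Division by $w$ lowers its degree by one and defines $Z^+$. Either $Z^+=0$, which is the Dirichlet condition, or $Z^+$ has all the properties required of $Z$. Induction on the degree gives the rod.

\emph{Step 2: approximation.} Replacing $f$ by $f^{1-\varepsilon}(ab)^{\varepsilon/2}$ with a small $\varepsilon>0$, we may assume that $f((0,\infty))$ lies in a compact subinterval of $(a,b)$. The functions $f(\lambda^2)^{-1/2}$ and $f(\lambda^2)^{1/2}$ have positive real parts for $\Re\lambda>0$ and are real for $\lambda>0$. By the Herglotz theorem, each of them has the form
\[
\int_{[0,\infty]}\frac{(1+r)\lambda}{\lambda^2+r}\dd\mathfrak m(r)
\]
with a finite positive measure $\mathfrak m$, the integrand being $\lambda$ at $r=\infty$. We approximate the two measures weakly by finitely many atoms in $(0,\infty)$. This gives finite sums $g_j(s)=\sum_lc_{jl}/(s+r_{jl})$, $j=1,2$, with $c_{jl},r_{jl}>0$, such that $g_2/g_1\to f$ locally uniformly in $\Sigma$.

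Step~1 applies to $Z_j(\tau)=\tau g_j(\delta+\tau^2/\delta^2)$. We join the two rods at their near ends. If the total length is $L$, we replace $x$ by $x/L$ and $\kappa$ by $\kappa/L^2$, which does not change $R$. By~\eqref{eq:rod}, we obtain a layered problem with
\[
R(s)=\frac{g_2}{g_1}\big(\sigma_\delta(s)\big),\qquad \sigma_\delta(s):=\delta+\delta^{-2}\tanh^2(\delta\sqrt s).
\]
The function $\sigma_\delta$ maps $\Sigma$ into itself and tends to the identity locally uniformly as $\delta\to0$. It maps the entire positive axis into the compact interval $[\delta,\delta+\delta^{-2}]$. We first choose $\delta$ small and then choose $g_2/g_1$ close to $f$. This makes $R$ as close to $f$ as we wish on a given compact set, and it ensures $R(t)\in[a,b]$ for all $t>0$.
\end{proof}

From now on, fix $0<a<b$ and one of the two methods, DN or NN. Multiplying $B$ by a positive constant only rescales $\theta$, and it does not change the GMRES iterates. We call a problem, together with such a constant, \emph{admissible} if~\eqref{eq:H} holds for the rescaled $B$. Thus a problem can be made admissible exactly when its spectra for the energy regularization lie, for all $\nu$, in one interval whose endpoints have the ratio $\chi$.

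\begin{lemma}\label{lem:extremal}
There are admissible layered problems whose functions $T_j$ converge locally uniformly in $\Sigma$ to a function $f$ with the following property. For some $\ell'>0$ and all $s\in\Sigma$,
\begin{equation}\label{eq:trace-curve}
\{f(se^\xi):0\le\xi\le\ell'\}=\partial D_{|\arg s|}.
\end{equation}
For every $\beta\in(0,1]$, the function $s\mapsto f(s^\beta)$ is also a locally uniform limit of functions $T$ of admissible layered problems.
\end{lemma}

\begin{proof}
For DN, let $f(s)=E(\log s)$ and $\ell'=\ell$. By Theorem~\ref{thm:realize}, applied to the functions $jf$, there are ratios $R_j$ with $R_j((0,\infty))\subset[ja,jb]$ and $R_j/j\to f$. The functions $T_j=a(1+R_j)/(1+ja)$ map $(0,\infty)$ into $[a,b]$ and converge to $f$.

For NN, put $\mathcal J(z)=\frac a4(2+z+z^{-1})$ and choose $b'>1$ with $\mathcal J(b')=b$. Let $\hat E$, $\hat U$ and $\ell'$ be defined like $E$, $U$ and $\ell$, for the interval $[1/b',b']$. The preimages under $\mathcal J$ of $[a,b]$ and $[-\infty,0]$ are $[1/b',b']$ and $[-\infty,0]$. By uniqueness, $U\circ\mathcal J=\hat U$. Since $\mathcal J$ is onto, $f(s)=\mathcal J(\hat E(\log s))$ satisfies~\eqref{eq:trace-curve}. We approximate $\hat E(\log s)$ by ratios $R_j$ as in Theorem~\ref{thm:realize} and put $T_j=\mathcal J(R_j)$.

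Both constructions remain valid with $\beta\log s$ in place of $\log s$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $m\ge2$. Every point of $D_{\phi_m}$ is a limit of eigenvalues of operators $\bT_{m,\nu}$ of admissible layered problems. For the problems of Lemma~\ref{lem:extremal}, the following statements hold as $j\to\infty$.
\begin{enumerate}
\item For every $\theta>0$, $\rho_m(\theta)$ tends to $\max_{D_{\phi_m}}|1-\theta z|$.
\item For $m=2$, $\inf_{\theta>0}\rho_2(\theta)$ tends to $\sqrt{1-1/\chi}$.
\item If $m\ge3$ and $\chi\ge14$, then for some $\nu$ and all large $j$, the spectral radius of $I-\theta\bT_{m,\nu}$ exceeds one for every $\theta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The number $T(te^{i\phi_m})$ is an eigenvalue of $\bT_{m,\nu}$ for $\nu=t^{-m}$. By Lemma~\ref{lem:extremal}, such eigenvalues approximate all points of the curves $\partial D_{\beta\phi_m}$, $0<\beta\le1$. The union of these curves is dense in $D_{\phi_m}$.

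For $\beta=1$, there are numbers $\eta_j\to0$ such that each point of $\partial D_{\phi_m}$ is within $\eta_j$ of an eigenvalue of the $j$-th problem, for a value of $\nu$ that does not depend on $j$. Together with~\eqref{eq:rho}, this proves the first statement.

For $m=2$, put $r=\sqrt{b(b-a)}$. If $\eta_j<r$, then for all $\theta>0$,
\[
\rho_2(\theta)\ge|1-\theta b|+\theta(r-\eta_j)\ge(r-\eta_j)/b.
\]
Since $\rho_2(1/b)\le r/b$, the second statement follows.

For the third, note that $g(s)=(a+bs)/(1+s)$ maps $\Sigma$ into $\Sigma$ and $(0,\infty)$ into $[a,b]$. Lemma~\ref{lem:scalar}, applied to the pair $(g(e^\zeta)^{-1/2},g(e^\zeta)^{1/2})$, gives $g(s)\in D_{\phi_m}$ for $s=\chi^{-1/2}e^{i\phi_m}$. As $\cos\phi_m\le-\frac12$ and $\chi\ge14$,
\[
|1+s|^2\Re g(s)=2a+a\,\frac{1+\chi}{\sqrt\chi}\cos\phi_m<0.
\]
Hence $\partial D_{\phi_m}$ meets the open left half-plane. For large $j$ there is then an eigenvalue $z$ with $\Re z<0$, and $|1-\theta z|>1$ for all $\theta>0$.
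\end{proof}

\begin{remark}
The parameter $\theta=2/(a+b)$ minimizes the bound for the energy regularization. By Theorems~\ref{thm:stationary} and~\ref{thm:sharp}, it gives convergence for the $L^2$ regularization whenever $\chi<(1+\sqrt5)/2$, and it can give divergence for any larger $\chi$.
\end{remark}

\begin{remark}
For DN without rescaling and with $a>1$, one can also apply Theorem~\ref{thm:transfer} to the pair $(G_1,G_2)$ and the interval $[a-1,b-1]$. For $m=2$, the radius of the disc around $b$ then improves to $\sqrt{(b-1)(b-a)}$. By Theorem~\ref{thm:realize}, this radius cannot be reduced.
\end{remark}

In one dimension, GMRES terminates after at most $m$ steps. To show that $q_m$ is optimal, we therefore pass to the unit square and let the effective shift vary along the interface.

\begin{theorem}\label{thm:lower}
Let $m\ge1$, $\nu>0$, $n\ge1$ and $0<\eta<1$ be given, and put $t=\nu^{-1/m}$. For each of the DN and NN methods, there are an admissible problem on $(0,1)^2$, with an interface $\{\alpha\}\times(0,1)$ and a diagonal matrix $\kappa$, and a real initial residual $\br^0\ne0$, such that
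\[
\|p(\bT_{m,\nu})\br^0\|_t\ge(1-\eta)\,q_m^{\,n}\,\|\br^0\|_t
\]
for all complex polynomials $p$ of degree at most $n$ with $p(0)=1$.
\end{theorem}

\begin{proof}
\emph{Step 1: the problem.} Put $s=te^{i\phi_m}$ and $\varrho(x_2)=e^{\ell'x_2}$. Take one of the problems of Lemma~\ref{lem:extremal}, with conductivity $\kappa(x_1)$ and functions $G,G_1,G_2,B,T$. For $\varepsilon>0$, consider on the square the conductivity
\[
\kappa^\varepsilon=\operatorname{diag}\big(\kappa(x_1)/\varrho(x_2),\ \varepsilon\big).
\]
We mark its operators and norms with a superscript $\varepsilon$, and we keep the same constant factor in $B$.

For any real shift $t'>0$, expand in the Dirichlet eigenfunctions of $-\varepsilon v''+t'v=\lambda\varrho^{-1}v$ on $(0,1)$. The energy splits into the one-dimensional energies with the shifts $\lambda_l>0$. Thus $T^\varepsilon(t')$ is diagonal with entries $T(\lambda_l)\in[a,b]$, and the problem is admissible. The ratio $G_2/G_1$ is bounded above and below on $(0,\infty)$, so the same expansion shows that the energy norms of the two subdomains on $X$ are equivalent, uniformly in $\varepsilon$.

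\emph{Step 2: the limit $\varepsilon\to0$.} For $F\in\{G,G_1,G_2,B\}$, let $F^0(s)$ be multiplication by $\varrho F(s\varrho)$, and let $T^0(s)$ be multiplication by $T(s\varrho)$. These multipliers are smooth and do not vanish, so they map $C_c^\infty(0,1)$ onto itself. We regard $\xi\in C_c^\infty(0,1)$ as a flux through the $L^2$ pairing, and we claim that
\begin{equation}\label{eq:eps}
\|F^\varepsilon(s)\xi-F^0(s)\xi\|_t^\varepsilon=O(\sqrt\varepsilon).
\end{equation}
It suffices to treat $F=G,G_1,G_2$. Let $y^\varepsilon$ solve the variational problem that defines $F^\varepsilon(s)\xi$. Let $y^0$ solve it with $\varepsilon=0$, separately for each $x_2$. The function $y^0$ is smooth and compactly supported in $x_2$, with values in the one-dimensional energy space. It therefore belongs to the two-dimensional energy space, and its trace is $F^0(s)\xi$.

The difference $y^\varepsilon-y^0$ solves the problem with the right-hand side $v\mapsto-\varepsilon\int\partial_2y^0\,\partial_2\bar v$. This functional has norm $O(\sqrt\varepsilon)$ with respect to the energy norm at the shift $t$. After multiplication by $e^{-i\phi_m/2}$, the form is coercive in that norm with the constant $\cos(\phi_m/2)$. With the norm equivalence from Step~1, this proves~\eqref{eq:eps}.

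For $x=G^0(s)\xi$, we have
\[
T^\varepsilon(s)x-T^0(s)x=T^\varepsilon(s)\big(G^0(s)-G^\varepsilon(s)\big)\xi+\big(B^\varepsilon(s)-B^0(s)\big)\xi.
\]
By Theorem~\ref{thm:transfer} and~\eqref{eq:star}, the norms of the operators $T^\varepsilon(s)$ are uniformly bounded. Induction on $l$ gives $\|T^\varepsilon(s)^lx-T^0(s)^lx\|_t^\varepsilon\to0$ for all $l\ge0$ and $x\in C_c^\infty(0,1)$. For such $x$ we also have
\[
(\|x\|_t^\varepsilon)^2\to\int_0^1\frac{|x|^2}{\varrho\,G(t\varrho)}\dd x_2.
\]
The lower bound follows by dropping the $\varepsilon$-term from the energy, and the upper bound by using the minimizing extension for $\varepsilon=0$. Now choose $x=g\sqrt{\varrho\,G(t\varrho)}$, with a real function $g\in C_c^\infty(0,1)$ and $\int g^2=1$. By polarization, the Gram matrix of the vectors $T^\varepsilon(s)^lx$, $0\le l\le n$, tends to
\begin{equation}\label{eq:gram}
\Big(\int_0^1T(s\varrho)^l\,\overline{T(s\varrho)}^{\,l'}g^2\dd x_2\Big)_{l,l'=0}^n.
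\end{equation}

\emph{Step 3: the choice of the residual.} Let $\mathfrak h$ be the harmonic measure at $0$ of the complement of $D_{\phi_m}$ in the Riemann sphere. If $\deg p\le n$, the function $|p/\Psi^n|^2$ is subharmonic there, including at infinity, with the boundary values $|p|^2$. By~\eqref{eq:Psi},
\begin{equation}\label{eq:BW}
\int|p|^2\dd\mathfrak h\ge q_m^{2n}|p(0)|^2.
\end{equation}
By~\eqref{eq:trace-curve}, the continuous map $x_2\mapsto f(s\varrho(x_2))$ sends $[0,1]$ onto $\partial D_{\phi_m}$. Hence $\mathfrak h$ is the image of a probability measure on $[0,1]$, and this measure is a weak limit of measures $g^2\dd x_2$ as above.

We choose first $g$, then the layered problem, and then $\varepsilon$. By~\eqref{eq:gram}, the Gram matrix can be brought arbitrarily close to the moment matrix $(\int z^l\bar z^{l'}\dd\mathfrak h)_{l,l'=0}^n$. The latter is positive definite, because $\mathfrak h$ has infinite support. The two quadratic forms can therefore be made arbitrarily close in the relative sense, and~\eqref{eq:BW} yields
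\begin{equation}\label{eq:onecomp}
\|p(T^\varepsilon(s))x\|_t^\varepsilon\ge(1-\eta)q_m^n\|x\|_t^\varepsilon\qquad(\deg p\le n,\ p(0)=1).
\end{equation}

For $m=1$, take $\br^0=x$. For $m\ge2$, take $\br^0=x\otimes(e+\bar e)$, where $e$ is a unit eigenvector of $P$ for the eigenvalue $e^{i\phi_m}$. The vectors $e$ and $\bar e$ are orthogonal. The component along $e$ is bounded below by~\eqref{eq:onecomp}. After complex conjugation, so is the component along $\bar e$, using the polynomial with the conjugate coefficients.
\end{proof}

\begin{remark}
By Theorems~\ref{thm:gmres} and~\ref{thm:lower}, the supremum of $\|\br^n\|_t/\|\br^0\|_t$ over all admissible problems and initial residuals lies between $q_m^n$ and $39m^2\chi^{1/4}q_m^n$, for every $n$ and $\nu$. So $q_m$ is the exact worst-case factor. For $m=2$, it coincides with the bound for the stationary iteration with $\theta=1/b$. In the worst case, Krylov acceleration thus improves the rate for the energy regularization and gives no improvement for the $L^2$ regularization.
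\end{remark}

In summary, uniform spectral bounds for the energy regularization determine the worst-case behavior of the DN and NN methods for all the regularizations in~\eqref{eq:J}. For large $\chi$, the number of GMRES iterations per digit is of order $\sqrt\chi$ for $H^{-1}$, of order $\chi$ for $L^2$, and of order $\chi^{m/2}$ in general. The examples behind the lower bounds use conductivities whose contrast is not bounded in advance, and a particular problem can converge faster. The lower bounds also concern scalar relaxation and polynomial acceleration only. They do not cover other preconditioners, or separate relaxation parameters for the components as in~\cite{GKM}. Finally, the analysis uses the symmetry of $A$ and the constant coupling matrix in~\eqref{eq:system}, so advection, partial observation and inequality constraints are outside its scope.

\begin{thebibliography}{99}

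\bibitem{Ak} N.~I. Akhiezer. \emph{Elements of the Theory of Elliptic Functions}. American Mathematical Society, 1990.

\bibitem{AVV} G.~D. Anderson, M.~K. Vamanamurthy, and M.~K. Vuorinen. \emph{Conformal Invariants, Inequalities, and Quasiconformal Maps}. Wiley, 1997.

\bibitem{AKR} H.~Antil, K.~L.~A. Kirk, and U.~Rakhimov. A function-space framework for BDDC preconditioning in control- and state-constrained sparse optimal control. arXiv:2609.09541, 2026.

\bibitem{BW} P.~E. Bj{\o}rstad and O.~B. Widlund. Iterative methods for the solution of elliptic problems on regions partitioned into substructures. \emph{SIAM J. Numer. Anal.}, 23:1097--1120, 1986.

\bibitem{BGLV} J.-F. Bourgat, R.~Glowinski, P.~Le~Tallec, and M.~Vidrascu. Variational formulation and algorithm for trace operator in domain decomposition calculations. In \emph{Domain Decomposition Methods}, pages 3--16. SIAM, 1989.

\bibitem{CFMS} Y.~Choi, C.~Farhat, W.~Murray, and M.~Saunders. A practical factorization of a Schur complement for PDE-constrained distributed optimal control. arXiv:1312.5653, 2013.

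\bibitem{CP} M.~Crouzeix and C.~Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. \emph{SIAM J. Matrix Anal. Appl.}, 38:649--655, 2017.

\bibitem{DTT} T.~A. Driscoll, K.-C. Toh, and L.~N. Trefethen. From potential theory to matrix iterations in six steps. \emph{SIAM Rev.}, 40:547--578, 1998.

\bibitem{GKM} M.~J. Gander, F.~Kwok, and B.~C. Mandal. Convergence of substructuring methods for elliptic optimal control problems. In \emph{Domain Decomposition Methods in Science and Engineering XXIV}, pages 291--300. Springer, 2018.

\bibitem{GL} M.~J. Gander and L.-D. Lu. Dirichlet-Neumann and Neumann-Neumann methods for elliptic control problems. arXiv:2308.12764, 2023.

\bibitem{GKT} W.~Gong, F.~Kwok, and Z.~Tan. Convergence analysis of the Schwarz alternating method for unconstrained elliptic optimal control problems. arXiv:2201.00974, 2022.

\bibitem{HN} M.~Heinkenschloss and H.~Nguyen. Neumann-Neumann domain decomposition preconditioners for linear-quadratic elliptic optimal control problems. \emph{SIAM J. Sci. Comput.}, 28:1001--1028, 2006.

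\bibitem{KP} T.~K\"ovari and Ch.~Pommerenke. On Faber polynomials and Faber expansions. \emph{Math. Z.}, 99:193--206, 1967.

\bibitem{LSY} U.~Langer, O.~Steinbach, and H.~Yang. Robust discretization and solvers for elliptic optimal control problems with energy regularization. \emph{Comput. Methods Appl. Math.}, 22:97--111, 2022.

\bibitem{LZ} S.~Liu and J.~Zhang. Convergence analysis of a balancing domain decomposition method for an elliptic optimal control problem with HDG discretizations. arXiv:2508.13997, 2025.

\bibitem{MD} J.~Mandel and C.~R. Dohrmann. Convergence of a balancing domain decomposition by constraints and energy minimization. \emph{Numer. Linear Algebra Appl.}, 10:639--659, 2003.

\bibitem{NS} M.~Neum\"uller and O.~Steinbach. Regularization error estimates for distributed control problems in energy spaces. \emph{Math. Methods Appl. Sci.}, 44:4176--4191, 2021.

\bibitem{RS} T.~Ransford and F.~L. Schwenninger. Remarks on the Crouzeix-Palencia proof that the numerical range is a $(1+\sqrt2)$-spectral set. \emph{SIAM J. Matrix Anal. Appl.}, 39:342--345, 2018.

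\bibitem{Ri} P.~I. Richards. Resistor-transmission-line circuits. \emph{Proc. IRE}, 36:217--220, 1948.

\bibitem{TW} A.~Toselli and O.~Widlund. \emph{Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.

\bibitem{Ve} E.~Vesentini. On the subharmonicity of the spectral radius. \emph{Boll. Un. Mat. Ital. (4)}, 1:427--429, 1968.

\end{thebibliography}

\end{document}
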